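\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ch}{\mathsf{C}}

\begin{document}

\title{The Detection Boundary for Violations of\\ Differential Privacy over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A privacy monitor samples an evolving algorithm and raises an alarm when the algorithm breaks its promise of $\varepsilon$-differential privacy. The existing guarantee for this task, due to Askin, Kutta and Dette, is asymptotic and concerns a violation of fixed size that occurs on a known event and lasts for a fixed fraction of the horizon. We study algorithms that are modified arbitrarily often and whose violations move between unknown unions of $S$ output cells. We construct a monitor with finite-sample control of false alarms. With $n$ runs at each of $T$ time points, and for fixed $\varepsilon$ and error probabilities, it detects violations spread over $K$ unknown episodes once their total size is of order
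\[
\sqrt{\frac{KST}{n\log^3(eKS)}}+\frac{KS}{n\log(eKS)},
\]
up to a factor of order at most $(\log\log (16KS))^3$ in the second term. For $n\ge\log(eT)$, no monitor can go below this boundary. The extra factor disappears when $S$ is fixed, and also when the number of modifications is unrestricted. For fixed $S$, all monotone monitors, including CUSUM, scan and Shiryaev--Roberts rules, are suboptimal by a factor $\log K$. The case $T=1$ gives the exact order of the sample complexity of testing pure differential privacy for a pair of databases on a finite output space.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{Dwork} limits what the output of an algorithm reveals about any one person. Implementations often fall short of this promise, and audits search for such failures by running the algorithm on neighboring databases \cite{StatDP,Sniper}. Most auditors, including recent sequential ones \cite{Gonzalez,KDWZ}, examine an algorithm that stays the same throughout the audit.

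Askin, Kutta and Dette \cite{AKD} introduced the problem of monitoring an algorithm that changes. Their analyst fixes two databases and one event, and draws $n$ outputs per database at each of $T$ time points. Their main theorem states that, as $n\to\infty$ with $T$ polynomial in $n$, the false alarm probability is asymptotically at most $\alpha$ and a violation is found with probability tending to one. The number of modifications is fixed, and so are the size of the violation and the fraction of time for which it lasts.

Software under active development need not behave in this way. A bug may be introduced, repaired and introduced again, and each version may leak through different outputs. Between these episodes the algorithm may be more private than required, so that an average over time shows nothing. Each episode can then be undetectable when viewed alone, while the total leakage is large. This work determines how much total leakage can escape a monitor.

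\subsection*{Main contributions}

We strengthen the main theorem of \cite{AKD} by means of a new monitor. We obtain
\begin{itemize}
\item[(i)] control of false alarms for every $n$, every $T$ and every sequence of modifications, together with a finite-sample detection guarantee that adapts to the number, times and events of the violations (Theorem~\ref{thm:main});
\item[(ii)] a lower bound for all monitors, which matches this guarantee up to a constant in the regime of \cite{AKD} and for unrestricted modifications, and otherwise up to the cube of an iterated logarithm (Theorem~\ref{thm:lower}\,i);
\item[(iii)] a proof that monotone change detectors cannot attain the guarantee, however they are tuned (Theorem~\ref{thm:lower}\,ii).
\end{itemize}
A new monitor is needed even for the control of false alarms. We show that the level statement of \cite{AKD} fails when $T\asymp n^\rho$ with $\rho>1$ (Proposition~\ref{prop:level}).

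Section~\ref{sec:back} collects background. Section~\ref{sec:main} contains the monitor and its theory, and Section~\ref{sec:ex} works out examples. Section~\ref{sec:rel} discusses earlier work and the origin of our tools, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:back}

Logarithms are natural and $z_+=\max(z,0)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Differential privacy}

\begin{definition}
A randomized algorithm $A$ is $\varepsilon$-DP if $\PP(A(x)\in\cE)\le e^\varepsilon\,\PP(A(x')\in\cE)$ for all neighboring databases $x,x'$ and all events $\cE$.
\end{definition}

A triple $(x,x',\cE)$ for which this inequality fails refutes the privacy claim. The amount by which it fails is a lower bound on the $\delta$ for which $A$ can be $(\varepsilon,\delta)$-DP. These $\delta$'s add up under basic composition, so we measure violations over time by their sum.

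\subsection{Sequential monitoring}

A monitor is described by its alarm time $\tau^*$, with $\tau^*=\infty$ if there is no alarm. Its false alarm rate (FAR) is the probability of $\tau^*\le T$ in the absence of violations. We will use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

\subsection{Poisson counts and Chebyshev polynomials}

If a Poisson number of i.i.d.\ outputs is sorted into classes, the class counts are independent Poisson variables. For $N\sim\Poi(a)$ and $s\ge0$ we have
\begin{equation}\label{eq:poi}
\PP\big(|\sqrt N-\sqrt a|\ge s\big)\le 2e^{-s^2}.
\end{equation}
This follows from the Chernoff bound and the inequality $z\log(z/a)-z+a\ge(\sqrt z-\sqrt a)^2$.

The Chebyshev polynomial of degree $d\ge1$ is
\[
\Ch_d(z)=2^{d-1}\prod_{k=1}^d(z-c_k),\qquad c_k=\cos\frac{(2k-1)\pi}{2d}.
\]
It satisfies $\Ch_d(\cos s)=\cos(ds)$ and $\Ch_d(\cosh s)=\cosh(ds)$. Since $\cosh\sqrt z\le1+z$ on $[0,1]$, it follows that
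\begin{equation}\label{eq:cheb}
|\Ch_d(1+z)|\le1\ \text{ for }z\in[-2,0],\qquad
\Ch_d(1+z)\ge\tfrac12e^{d\min(1,\sqrt z)}\ \text{ for }z\ge0 .
\end{equation}

\section{Privacy monitoring under arbitrary modifications}\label{sec:main}

\noindent\textbf{Overview}\quad We cut time and the output space into tiles and apply two detectors. The first looks for a few tiles with visible violations. The second looks for many tiles whose violations lie below the noise level. It uses \eqref{eq:cheb} to amplify small violations while bounding the contribution of private tiles, so that the latter cannot cancel the former.

\subsection{Outline of the monitoring method}

\noindent\textbf{Model for an evolving algorithm}\quad Let $A_1,\dots,A_T$ be any sequence of algorithms, fixed in advance and unknown to the analyst. All runs are independent. The analyst chooses neighboring databases $x,x'$ and disjoint events $\cE_1,\dots,\cE_S$, which we call \emph{cells}. Put
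\[
p_t(\cE):=\PP(A_t(x)\in\cE)-e^\varepsilon\,\PP(A_t(x')\in\cE),\qquad
\delta_t:=\sum_{y=1}^S p_t(\cE_y)_+ .
\]
Thus $\delta_t$ is the largest violation at time $t$ over all unions of cells. The condition of \emph{no privacy violation over time} is
\[
\textnormal{NPVT:}\qquad \delta_t=0\quad\text{for all }t\le T.
\]
It holds if every $A_t$ is $\varepsilon$-DP. For $S=1$ it is the condition of \cite{AKD}. If the output space is finite and the cells are its points, it covers every event.

\medskip\noindent\textbf{Sampling and tiles}\quad Let $\nu:=ne^{-\varepsilon}$. At each time, we run $A_t(x)$ a $\Poi(\nu)$ number of times and $A_t(x')$ a $\Poi(n)$ number of times. Corollary~\ref{cor:budget} treats a hard limit of $n$ runs.

A \emph{scale} is a power of two $\ell\le T$. A \emph{block} of scale $\ell$ is a set $I=\{(j-1)\ell+1,\dots,j\ell\}\subset\{1,\dots,T\}$, and a \emph{tile} is a pair $i=(I,y)$ of a block and a cell. The tile is \emph{complete} at time $\tau$ if $\max I\le\tau$. There are at most $m=m_\ell:=ST/\ell$ tiles of scale $\ell$.

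Let $X_i$ and $Y_i$ count the runs on $x$ and on $x'$ during $I$ whose output lies in $\cE_y$. Within one scale, all these counts are independent Poisson variables. Their means $a_i$ and $b_i$ satisfy
\begin{equation}\label{eq:means}
\mu_i:=a_i-b_i=\nu\sum_{t\in I}p_t(\cE_y),\qquad \sum_{y=1}^S a_{(I,y)}\le\nu\ell .
\end{equation}

\noindent\textbf{The scan detector}\quad Let $\widehat H_i:=(\sqrt{X_i}-\sqrt{Y_i})_+$. Among the tiles of scale $\ell$ that are complete at time $\tau$, let $\widehat Q_{\ell,k}(\tau)$ be the sum of the $k$ largest values of $\widehat H_i^2$. Here $k$ ranges from $1$ to the number of these tiles. The detector fires if
\begin{equation}\label{eq:scan}
\widehat Q_{\ell,k}(\tau)>17k\log(em/k)+4\log(4/\alpha).
\end{equation}

\noindent\textbf{The polynomial detector}\quad For each integer $1\le d\le\log(ST)$, give every run an independent label. The label is $0$ with probability $1/2$ and $k\in\{1,\dots,d\}$ with probability $1/(2d)$. This splits the counts into parts $X_i^{(k)}$ and $Y_i^{(k)}$. Label $0$ provides a pilot sample. Define
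\begin{gather*}
h:=6\sqrt d,\qquad u:=h+\sqrt{\nu\ell/S},\qquad \bar w:=2hu,\\
\hat a_i:=2X_i^{(0)},\qquad \hat b_i:=2Y_i^{(0)},\qquad
G_i:=\sqrt{\hat a_i}-\sqrt{\hat b_i},\qquad \hat w_i:=h\big(\sqrt{\hat a_i}+u\big).
\end{gather*}
The other labels give $d$ independent unbiased estimates $U_{i,k}:=2d\,(X_i^{(k)}-Y_i^{(k)})$ of $\mu_i$. The score of tile $i$ is
\begin{equation}\label{eq:score}
\xi_i:=\begin{cases}
0,&G_i<-2h,\\[2pt]
\displaystyle\frac{\hat w_i}{2}\prod_{k=1}^d\Big(2-2c_k+\frac{U_{i,k}}{4\hat w_i}\Big),&|G_i|\le2h,\\[10pt]
\hat w_i\,e^d,&G_i>2h.
\end{cases}
\end{equation}
In the middle case, the mean of $\xi_i$ given the pilot is exactly $\hat w_i\,\Ch_d(1+\mu_i/(8\hat w_i))$. The unknown variance $a_i+b_i$ therefore causes no bias that could build up over time. With $\psi(z):=\max(-1,\min(z,1))$, the detector fires if
\begin{equation}\label{eq:poly}
\widehat D_{\ell,d}(\tau):=\sum_i\Big[\psi\Big(\frac{e^{-8d}\xi_i}{\bar w}\Big)-4e^{-8d}\Big]\ \ge\ \log\frac{2^{d+2}m}{\alpha},
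\end{equation}
where the sum is over the tiles of scale $\ell$ that are complete at time $\tau$.

\begin{algorithm}[h]
\caption{Monitoring cumulative privacy violations}\label{alg}
\begin{algorithmic}[1]
\Require $\varepsilon$, level $\alpha$, sample size $n$, horizon $T$, databases $x,x'$, cells $\cE_1,\dots,\cE_S$
\For{$\tau=1,\dots,T$}
\State Draw $\Poi(\nu)$ outputs of $A_\tau(x)$ and $\Poi(n)$ outputs of $A_\tau(x')$, and label them
\If{\eqref{eq:scan} holds for some $(\ell,k)$ or \eqref{eq:poly} holds for some $(\ell,d)$}
\State \textbf{Return} an alarm at time $\tau^*=\tau$
\EndIf
\EndFor
\State \textbf{Return} $\tau^*=\infty$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\noindent\textbf{Model specifications}\quad The violation accumulated in $K$ episodes up to time $\tau$ is
\begin{equation}\label{eq:V}
V_K(\tau):=\max\sum_{j=1}^K\sum_{t\in J_j}p_t(\mathcal F_j).
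\end{equation}
The maximum is over disjoint, possibly empty, intervals $J_1,\dots,J_K\subset\{1,\dots,\tau\}$ and unions of cells $\mathcal F_1,\dots,\mathcal F_K$. The algorithm may change freely inside and between the episodes. If there are fewer than $K$ modifications, or if $K=T$, then $V_K(\tau)=\sum_{t\le\tau}\delta_t$.

For a miss probability $\gamma\in(0,1)$, put
\[
\lambda:=\log\frac4{\alpha\gamma},\qquad L:=\log\Big(e+\frac{KS}\lambda\Big),\qquad \omega:=\log^3\big(e\min\{T/K,\,L\}\big),
\]
and define
\[
B_K(z):=\sqrt{\frac{KST}{\nu L^3}}+z\,\frac{KS}{\nu L}+\sqrt{\frac{\lambda T}{\nu}} .
\]
Neither $K$ nor $\gamma$ is an input of Algorithm~\ref{alg}.

\medskip\noindent\textbf{Main results}\quad Our first theorem has the same two parts as Theorem~1 of \cite{AKD}. It needs no limit and no relation between $n$ and $T$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that Algorithm~\ref{alg} has the following properties for all $n,T,S\in\mathbb N$, $\varepsilon>0$, $\alpha,\gamma\in(0,1)$ and all sequences $(A_t)$.
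\begin{itemize}
\item[i)] If NPVT holds, then $\PP(\tau^*\le T)\le\alpha$.
\item[ii)] If $V_K(\tau)\ge C\,B_K(\omega)$ for some $K,\tau\in\{1,\dots,T\}$, then $\PP(\tau^*\le\tau)\ge1-\gamma$.
\end{itemize}
\end{theorem}

For the converse, we call a monitor \emph{valid} if it meets two requirements. First, it runs each $A_t$ on $x$ and $x'$, either $n$ times each or independent Poisson numbers of times with means at most $n$. Second, its FAR is at most $\alpha$ for every sequence of $\varepsilon$-DP algorithms. A valid monitor may use the complete outputs, may randomize and may know $K$.

We call a monitor \emph{monotone} if, for fixed internal randomness, the event $\{\tau^*\le T\}$ persists when an output on $x'$ that lies in a cell is replaced by an output outside all cells. Such a replacement can only increase the differences $\mathbf 1\{A_t(x)\in\cE\}-e^\varepsilon\mathbf 1\{A_t(x')\in\cE\}$ for unions of cells $\cE$. Weighted window sums and CUSUM statistics of these differences give monotone monitors. So do mixtures of Shiryaev--Roberts statistics with constant bets, such as the detector of \cite{RamRamdas}, and maxima of any of these over events.

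\begin{theorem}\label{thm:lower}
Let $\gamma=\alpha\le1/20$, $1\le K\le T$ and $n\ge\log(eT)$. Take the output space $(\{1,\dots,S\}\times\{0,1\})\cup\{\bot\}$ with cells $\cE_y=\{(y,1)\}$. There is an absolute constant $c>0$ such that the following holds.
\begin{itemize}
\item[i)] For every valid monitor there is a sequence with at most $K$ modifications such that
\[
V_K(T)\ge c\,(1-e^{-\varepsilon})\min\{T,B_K(1)\}\qquad\text{and}\qquad\PP(\tau^*\le T)<1-\gamma .
\]
\item[ii)] Suppose also that $\nu\ge SL$ and $KS\ge100\lambda^2$. For every valid monotone monitor there is a sequence with at most $K$ modifications such that
\[
V_K(T)\ge\frac1{200}\sqrt{\frac{KST}{\nu L}}\qquad\text{and}\qquad\PP(\tau^*\le T)\le\frac1{10}.
\]
\end{itemize}
\end{theorem}

Note that $V_K(T)\le T$ always. For $\varepsilon$ bounded away from zero, the two theorems thus locate the detection boundary up to the factor $\omega\le\log^3(eL)$. They locate it up to a constant, jointly in $n,T,K,S,\varepsilon$ and $\alpha$, in two cases:
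\begin{itemize}
\item if $K\asymp T$, for every $S$, because then $\omega\asymp1$;
\item if $\nu\ge SL$, for every $K$, because the second term of $B_K(\omega)$ is then at most $\sqrt{K/T}\log^3(eT/K)\lesssim1$ times the first.
\end{itemize}
The second case contains the whole asymptotic regime of \cite{AKD}. In this case, and for fixed $\alpha$, a monotone monitor needs a violation that is larger than ours by a factor of order $\log(KS)$.

\medskip\noindent\textbf{Detection delay}\quad A persistent violation is found after a logarithmic delay. Bounds of this form are known for multiscale detectors \cite{Yu}. We record one to show that our monitor retains it.

\begin{proposition}\label{prop:delay}
Let $\cE$ be a union of cells and suppose that $p_t(\cE)\ge p>0$ on an interval $J$ with
\[
|J|\ge\frac{832\,(S\log(eT)+\lambda)}{\nu p^2}.
\]
Then $\PP(\tau^*\le\max J)\ge1-\gamma$.
\end{proposition}

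Neither the random sample sizes nor the finite horizon is essential.

\begin{corollary}\label{cor:budget}
\begin{itemize}
\item[i)] There is a monitor with FAR at most $\alpha$ that uses at most $n$ runs per database and time point. It satisfies Theorem~\ref{thm:main}\,ii) and Proposition~\ref{prop:delay} with $\nu/2$ in place of $\nu$ and with detection probability at least $1-\gamma-2Te^{-n/6}$.
\item[ii)] There is a monitor without a horizon such that $\PP(\tau^*<\infty)\le\alpha$ if $\delta_t=0$ for all $t$. For every $\tau$ it satisfies Theorem~\ref{thm:main}\,ii) with $T=2^j$, where $j=\lceil\log_2\tau\rceil$, and with $\alpha/((j+1)(j+2))$ in place of $\alpha$.
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}

\noindent\textbf{One event and a fixed violation}\quad Let $S=1$, fix $\varepsilon$ and $p>0$, and suppose that $p_t(\cE_1)\ge p$ at a single time $t$. Apply Corollary~\ref{cor:budget}\,i) with $J=\{t\}$ and $\gamma=e^{-\sqrt n}$. If $\log T=o(n)$, an alarm is raised by time $t$ with probability tending to one. Both conclusions of \cite[Theorem~1]{AKD} therefore hold for our monitor, with the same sampling budget, for all subexponential horizons and for violations that last one time step.

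\medskip\noindent\textbf{The Laplace mechanism over a long horizon}\quad The detector of \cite{AKD} is based on the frequencies $\hat f_t$ and $\hat f'_t$ of the event among $n$ runs on $x$ and on $x'$. It compares weighted window sums of
\[
Z_t:=\frac{\sqrt n\,(\hat f_t-e^\varepsilon\hat f'_t)}{\big(\hat f_t(1-\hat f_t)+e^{2\varepsilon}\hat f'_t(1-\hat f'_t)\big)^{1/2}}
\]
with a fixed threshold. One of these sums is $T^{-1/2}\sum_{t\le T}Z_t$. The studentization creates a small bias, which accumulates.

\begin{proposition}\label{prop:level}
Let $\varepsilon=1$ and $\cE_1=(-\infty,0]$. For all $t$, let $A_t(x)\sim\mathrm{Lap}(0,1)$ and $A_t(x')\sim\mathrm{Lap}(1,1)$, so that NPVT holds. If $T\asymp n^\rho$ with $\rho>1$, then $T^{-1/2}\sum_{t\le T}Z_t\to\infty$ in probability.
\end{proposition}

For these horizons, which are allowed by Assumption~1 of \cite{AKD}, the FAR of that detector tends to one on a correct Laplace mechanism. The proposition does not concern the experiments in \cite{AKD}, where $T<n$.

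\medskip\noindent\textbf{A modification at every step}\quad Take $K=T$, fixed $\alpha=\gamma\le1/20$, $\varepsilon\ge1$ and $n\ge\log(eT)$. The smallest average violation $T^{-1}\sum_t\delta_t$ that can always be detected is of order
\[
\sqrt{\frac{e^\varepsilon S}{n\log^3(eST)}}+\frac{e^\varepsilon S}{n\log(eST)},
\]
whenever this is below a small constant. For $S=1$ and large $T$, this is below the noise level of a single screening, although no two screenings need to see the same algorithm.

\medskip\noindent\textbf{A single audit}\quad The case $T=1$ is the static auditing problem.

\begin{corollary}\label{cor:static}
Let $\varepsilon\ge1$ and let $\delta>0$ be below a small absolute constant. Consider algorithms with $S\ge3$ possible outputs and a given pair $x,x'$. The number of runs per database that is necessary and sufficient to distinguish $\varepsilon$-DP from $\max_\cE p_1(\cE)\ge\delta$, with both error probabilities at most $1/20$, is of order
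\[
e^\varepsilon\Big(\frac{S}{\delta^2\log^3S}+\frac{S}{\delta\log S}\Big).
\]
\end{corollary}

\section{Related work}\label{sec:rel}

The monitoring problem and the NPVT condition are due to Askin, Kutta and Dette \cite{AKD}. The sequential auditors of \cite{Gonzalez,KDWZ} adapt their sample size to one fixed mechanism. Gilbert and McMillan \cite{GM} treat DP as a property testing problem. Liu and Oh \cite{LiuOh} show that \emph{estimating} $\delta$ on $S$ outputs has minimax squared error of order $e^\varepsilon S/(n\log n)$ in a regime where $\log n\asymp\log S$. By Corollary~\ref{cor:static}, testing is cheaper than estimation by a factor of up to $\log^2S$. We are not aware of an earlier determination of this testing rate.

\medskip\noindent\textbf{Sequential monitoring}\quad Finite-sample validity and optimal or near-optimal delay after one persistent change are available in many models \cite{Yu,SRR,RamRamdas,Saha}. For a transient change, see \cite{Sokolov}. These guarantees concern one episode at a time, whereas Theorem~\ref{thm:main} pools episodes that are undetectable separately. Our scan detector uses scale-dependent penalties in the spirit of \cite{DS}.

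\medskip\noindent\textbf{One-sided hypotheses and polynomial methods}\quad The closest mathematical precedents concern Gaussian noise of known variance. Juditsky and Nemirovski \cite{JN} use moment matching to prove lower bounds for testing positivity. Blanchard, Carpentier and Gutzeit \cite{BCG} obtain a lower bound with a factor $\log^{-3/2}$ for the orthant. Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} estimate the smallest of many Gaussian means by using the growth of Chebyshev polynomials outside $[-1,1]$. They find the factor $\log^{-3/2}$ there, and the factor $\log^{-1/2}$ when only stochastic domination is assumed. We take this use of Chebyshev polynomials from them, and both exponents have their counterparts in their work.

We also use pilot samples and moment matching for Poisson mixtures, which are standard in functional estimation \cite{WuYang,JHW,LiuOh}. The reweighting in Lemma~\ref{lem:prior} follows an idea of Wu and Yang \cite{WuYang}, and the truncation $\psi$ is a variant of Catoni's \cite{Catoni}. The new steps are a score for two counts with unknown and unequal variances, its sequential aggregation over unknown episodes, and lower bounds built from $\varepsilon$-DP mechanisms. The term $KS/(\nu L)$ comes from cells with few observations and does not occur in the Gaussian problems above.

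\section{Conclusion}\label{sec:con}

We gave a privacy monitor that is valid in finite samples under arbitrary modifications, and we showed that the total violation it can miss is essentially the smallest possible. The results concern rates. Our constants are conservative, the proof invokes the polynomial detector only when $KS\ge e^{16}\lambda$, and we have not evaluated the method empirically. We also leave open whether the factor $\omega$ is needed when $K\ll T$ and $\nu\ll SL$.

\appendix
\section*{Appendix}

We analyze the two detectors separately and then combine them. We repeatedly use that $\sum_\ell1/m_\ell\le\sum_\ell\ell/T<2$, where the sums are over all scales.

\section{Preliminary results on the scan detector}

Put $H_i:=(\sqrt{a_i}-\sqrt{b_i})_+$. Since $\mu_i\le2\sqrt{a_i}\,H_i$, every set $\cU$ of tiles satisfies
\begin{equation}\label{eq:cs}
\sum_{i\in\cU}\mu_i\le2\Big(\sum_{i\in\cU}a_i\Big)^{1/2}\Big(\sum_{i\in\cU}H_i^2\Big)^{1/2}.
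\end{equation}

\begin{lemma}\label{lem:scan}
Under NPVT, the probability that the scan detector ever fires is at most $\alpha/2$. For any sequence $(A_t)$, suppose that a set $\cU$ of $k\ge1$ tiles of one scale, all complete at time $\tau$, satisfies
\begin{equation}\label{eq:condscan}
\sum_{i\in\cU}H_i^2>52\big(k\log(em/k)+\lambda\big).
\end{equation}
Then \eqref{eq:scan} holds at time $\tau$ with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Let $\Delta_i:=|\sqrt{X_i}-\sqrt{a_i}|+|\sqrt{Y_i}-\sqrt{b_i}|$, so that $|\widehat H_i-H_i|\le\Delta_i$. Integrating \eqref{eq:poi} gives $\EE\exp((\sqrt N-\sqrt a)^2/2)\le3$. Hence $\EE\exp(\Delta_i^2/4)\le9\le e^{9/4}$. By independence, any $k$ tiles of one scale satisfy
\begin{equation}\label{eq:dev}
\PP\Big(\sum_i\Delta_i^2>9k+4z\Big)\le e^{-z},\qquad z\ge0.
\end{equation}

Under NPVT all $H_i$ vanish. We apply \eqref{eq:dev} with $z=2k\log(em/k)+\log(4/\alpha)$ to each of the at most $(em/k)^k$ sets of $k$ tiles. The probability of firing is at most
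\[
\frac\alpha4\sum_\ell\sum_{1\le k\le m_\ell}\Big(\frac k{em_\ell}\Big)^k\le\frac\alpha4\sum_\ell\frac1{m_\ell}\sum_{k\ge1}ke^{-k}\le\frac\alpha2 .
\]

For the second claim, let $q$ be the threshold in \eqref{eq:scan} and let $q':=9k+4\log(1/\gamma)$. Condition \eqref{eq:condscan} gives $\sum_\cU H_i^2>2(q+q')\ge(\sqrt q+\sqrt{q'})^2$. By \eqref{eq:dev}, we have $\sum_\cU\Delta_i^2\le q'$ with probability at least $1-\gamma$. On this event the triangle inequality yields $\sum_\cU\widehat H_i^2>q$.
\end{proof}

\section{Preliminary results on the polynomial detector}

Fix $\ell$ and $d$. Define $w_i:=h(\sqrt{a_i}+u)$ and, for tiles with $\mu_i>0$,
\[
z_i:=d\min\Big\{1,\sqrt{\mu_i/(16w_i)}\Big\}.
\]
By \eqref{eq:means} and $Su^2\ge\nu\ell$, the $S$ tiles over any one block satisfy
\begin{equation}\label{eq:w}
\sum_iw_i^2\le2h^2(\nu\ell+Su^2)\le S\bar w^2,\qquad\sum_iw_i\le S\bar w,\qquad w_i\ge\bar w/2 .
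\end{equation}

\begin{lemma}\label{lem:score}
Every tile satisfies $\EE\xi_i^2\le e^{8d}w_i^2$. If $\mu_i\le0$, then $|\EE\xi_i|\le3w_i$. If $\mu_i>0$, then $\EE\xi_i\ge w_ie^{z_i}/5$.
\end{lemma}

\begin{proof}
We drop the index $i$ and write $\EE'$ for expectation given the pilot $(\hat a,\hat b)$. Let
\[
R:=1+h^{-1}\max\big\{|\sqrt{\hat a}-\sqrt a|,\ |\sqrt{\hat b}-\sqrt b|\big\}.
\]
We have $|\hat w-w|\le h^2(R-1)$ and $\min(w,\hat w)\ge h^2$. Hence $w/R\le\hat w\le Rw$.

\emph{Second moment.} Suppose that $|G|\le2h$. Then
\[
|\sqrt a-\sqrt b|\le2hR,\qquad\sqrt a+\sqrt b\le2\sqrt{\hat a}+2hR\le2R\hat w/h .
\]
It follows that
\begin{equation}\label{eq:mu}
|\mu|\le4R^2\hat w,\qquad\operatorname{Var}(U_k)=2d(a+b)\le R^2\hat w^2 .
\end{equation}
Given the pilot, the $d$ factors of the product in \eqref{eq:score} are independent. Each has second moment at most $(4+R^2)^2+R^2/16\le26R^4$. As $e^2<26$, we obtain in all three cases of \eqref{eq:score} that
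\[
\EE'\xi^2\le\hat w^2(26R^4)^d\le w^2(26R^6)^d .
\]
Let $W:=d(R-1)^2$. Applying \eqref{eq:poi} to $X^{(0)}\sim\Poi(a/2)$ and $Y^{(0)}\sim\Poi(b/2)$ gives $\PP(W\ge s)\le4e^{-18s}$. If $R>2$, then $26R^6\le1664(R-1)^6\le e^{8(R-1)^2}$. Therefore
\begin{equation}\label{eq:bad}
\EE[\xi^2;R>2]\le w^2\,\EE[e^{8W};W>d]\le w^2\Big(4e^{-10d}+\int_d^\infty32e^{-10s}\,ds\Big)\le w^2 .
\end{equation}
Adding the contribution of $\{R\le2\}$ gives $\EE\xi^2\le(1664^d+1)w^2\le e^{8d}w^2$.

\emph{The case $\mu\le0$.} On $\{R\le2\}$ we have $G\le2h$, so the third case of \eqref{eq:score} does not occur. In the middle case, \eqref{eq:mu} gives $\mu/(8\hat w)\in[-2,0]$. By \eqref{eq:cheb}, we get $|\EE'\xi|\le\hat w\le2w$ on $\{R\le2\}$. The event $\{R>2\}$ contributes at most $w$, by \eqref{eq:bad} and the Cauchy--Schwarz inequality.

\emph{The case $\mu>0$.} Here $\EE'\xi\ge0$ for every value of the pilot. On $\{R\le2\}$ we have $G\ge-2h$ and $w/2\le\hat w\le2w$. On this event \eqref{eq:cheb} gives
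\[
\EE'\xi\ge\frac w2\min\Big\{\Ch_d\Big(1+\frac\mu{16w}\Big),\,e^d\Big\}\ge\frac w4e^{z}.
\]
Finally, $\PP(R\le2)\ge1-4e^{-18}\ge4/5$.
\end{proof}

Let $F_{\ell,d}(\tau):=\sum w_ie^{z_i}$, where the sum is over the tiles of scale $\ell$ with $\mu_i>0$ that are complete at time $\tau$.

\begin{lemma}\label{lem:poly}
Under NPVT, the probability that the polynomial detector ever fires is at most $\alpha/2$. For any sequence $(A_t)$, suppose that
\begin{equation}\label{eq:condpoly}
m\ge e^{16d}\lambda\qquad\text{and}\qquad F_{\ell,d}(\tau)\ge45m\bar w .
\end{equation}
Then \eqref{eq:poly} holds at time $\tau$ with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Put $\eta:=e^{-8d}$ and $\zeta_i:=\psi(\eta\xi_i/\bar w)$. These variables are independent across the tiles of one scale. Since $e^{\pm\psi(z)}\le1\pm z+z^2$ for all real $z$, Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:mgf}
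\log\EE e^{\pm\zeta_i}\le\pm\eta\,\EE\xi_i/\bar w+\eta\,w_i^2/\bar w^2 .
\end{equation}

Assume NPVT and take the plus sign. By Lemma~\ref{lem:score} and \eqref{eq:w}, the right sides sum to at most $4S\eta$ over each block. Thus $\exp(\widehat D_{\ell,d})$ is a supermartingale along the blocks of scale $\ell$. By Ville's inequality, the probability of firing is at most $\sum_{\ell,d}\alpha/(2^{d+2}m_\ell)\le\alpha/2$.

For the second claim, Lemma~\ref{lem:score} and \eqref{eq:w} give $\sum_i\EE\xi_i\ge F_{\ell,d}(\tau)/5-3m\bar w\ge6m\bar w$, where the sum is over the complete tiles. We use \eqref{eq:mgf} with the minus sign and Markov's inequality. With probability at least $1-\gamma$,
\[
\widehat D_{\ell,d}(\tau)\ge6m\eta-m\eta-4m\eta-\log(1/\gamma)=m\eta-\log(1/\gamma).
\]
It remains to check that $m\eta\ge\lambda+\log m+d$. Let $v:=m/\lambda\ge e^{16d}$. Since $\lambda>1$,
\[
\lambda+\log m+d\le\lambda(2+2\log v)\le\lambda\sqrt v\le m\eta .\qedhere
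\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Part i) follows from Lemmas~\ref{lem:scan} and~\ref{lem:poly}. For part ii), note that conditions \eqref{eq:condscan} and \eqref{eq:condpoly} are deterministic, and that any one instance of either gives an alarm by time $\tau$ with probability at least $1-\gamma$. We therefore assume that all instances fail at time $\tau$, and show that $V_K(\tau)\lesssim B_K(\omega)$.

\medskip\noindent\textbf{Decomposition into scales}\quad Take maximizers $J_j,\mathcal F_j$ in \eqref{eq:V}, and let $\ell_0$ be the largest scale with $\ell_0\le T/K$. Partition each $J_j$ into its maximal blocks of scale at most $\ell_0$. Each $J_j$ contains at most two such blocks of any scale $\ell<\ell_0$, and there are at most $T/\ell_0<2K$ blocks of scale $\ell_0$ in total. So at most $2K$ blocks of each scale are used.

Let $\cT_\ell$ consist of the tiles $i=(I,y)$ of scale $\ell$ such that $\mu_i>0$ and, for some $j$, the block $I$ belongs to the partition of $J_j$ and $\cE_y\subset\mathcal F_j$. Then
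\[
\nu V_K(\tau)\le\sum_{\ell\le\ell_0}M_\ell,\qquad M_\ell:=\sum_{i\in\cT_\ell}\mu_i .
\]
Fix $\ell\le\ell_0$ and put $r:=T/(K\ell)\in[1,T/K]$. We have
\begin{equation}\label{eq:triv}
m=rKS,\qquad|\cT_\ell|\le2KS,\qquad M_\ell\le\sum_{i\in\cT_\ell}a_i\le2K\nu\ell=\frac{2\nu T}r .
\end{equation}
With $\Lambda:=\sqrt{\nu T}\,(\sqrt{KS}\,L^{-3/2}+\sqrt\lambda)$, we claim that
\begin{equation}\label{eq:claim}
M_\ell\lesssim r^{-1/4}\Lambda+\frac{KS}L\log^2(er).
\end{equation}

\noindent\textbf{Small sets of tiles}\quad Let $\cU\subset\cT_\ell$ have $k\ge1$ elements. From $\log(ez)\le4z^{1/4}$ and \eqref{eq:triv} we get
\[
k\log(em/k)\le4\sqrt{km}\,(k/m)^{1/4}\le4\sqrt{2r}\,KS\,(k/m)^{1/4}.
\]
Because \eqref{eq:condscan} fails, \eqref{eq:cs} and \eqref{eq:triv} now give
\begin{equation}\label{eq:subset}
\sum_{i\in\cU}\mu_i\lesssim r^{-1/4}\sqrt{\nu T}\,\Big(\sqrt{KS}\,(k/m)^{1/8}+\sqrt\lambda\Big).
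\end{equation}
This also holds for the empty set. If $KS<e^{16}\lambda$, the choice $\cU=\cT_\ell$ proves \eqref{eq:claim}.

Otherwise, let $d:=\lfloor\frac1{16}\log(KS/\lambda)\rfloor\ge1$. Then $d\asymp L$ and $m\ge KS\ge e^{16d}\lambda$. Because \eqref{eq:condpoly} fails,
\begin{equation}\label{eq:F}
\sum_{i\in\cT_\ell}w_ie^{z_i}<45m\bar w .
\end{equation}

\noindent\textbf{Large violations}\quad Let $\cU:=\{i\in\cT_\ell:\mu_i\ge16w_i\}$. On $\cU$ we have $z_i=d$ and $w_i\ge\bar w/2$, so \eqref{eq:F} gives $|\cU|/m\le90e^{-d}$. Since $e^{-d/8}\lesssim L^{-3/2}$, the bound \eqref{eq:subset} shows that $\sum_\cU\mu_i\lesssim r^{-1/4}\Lambda$.

\medskip\noindent\textbf{Small violations}\quad On $\cT_\ell\setminus\cU$ we have $\mu_i=16w_iz_i^2/d^2$. For $z\ge0$,
\[
z^2\le2\log^2r+2(z-\log r)_+^2\le2\log^2r+4e^z/r .
\]
Moreover $\sum_{\cT_\ell}w_i\le2KS\bar w$ by \eqref{eq:w}. Together with \eqref{eq:F}, this yields
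\[
\sum_{i\in\cT_\ell\setminus\cU}\mu_i\le\frac{16KS\bar w}{d^2}\big(4\log^2r+180\big).
\]
Now $\bar w=72d+12\sqrt{d\nu T/(rKS)}$ and $r^{-1/2}\log^2(er)\lesssim r^{-1/4}$. This proves \eqref{eq:claim}.

\medskip\noindent\textbf{Last step}\quad Let $s:=\nu T/(KS)$ and $r_*:=\max(1,sL)$. As $\ell$ varies, $r$ runs through a geometric progression with ratio $2$ in $[1,T/K]$. We use \eqref{eq:claim} for $r\le r_*$. By \eqref{eq:triv}, the scales with $r>r_*$ contribute at most $4\nu T/r_*\le4KS/L$. Hence
\[
\nu V_K(\tau)\lesssim\Lambda+\frac{KS}L\log^3\big(e\min\{T/K,r_*\}\big).
\]
If $s\le L^2$, then $r_*\le L^3$ and the logarithmic factor is $\lesssim\omega$. If $s>L^2$, this factor is at most $\log^3(es^{3/2})\lesssim s^{1/4}\le\sqrt{s/L}$, so the second term is $\lesssim\Lambda$. In both cases $V_K(\tau)\lesssim B_K(\omega)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Preliminary considerations}\quad Here $\alpha=2e^{-\lambda/2}$ and $\lambda\ge2\log40>7.3$. In this section we put $\ell:=\lfloor T/K\rfloor\ge T/(2K)$ and $\varepsilon_0:=1-e^{-\varepsilon}$. We cut the first $K\ell$ time points into $K$ segments of length $\ell$, and call a pair of a segment and a cell a \emph{unit}.

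We use two families of algorithms with a parameter $\theta=(\theta_1,\dots,\theta_S)$. The parameter is constant on each segment and is $0$ after time $K\ell$, so there are at most $K$ modifications. All algorithms treat every database other than $x$ like $x'$.

\emph{Family I.} The algorithm outputs $(y,\sigma)$ with $y$ uniform. On $x$, the bit $\sigma$ is fair. On $x'$, it equals $1$ with probability $q(\theta_y):=e^{-\varepsilon}(1-\theta_y)/2$, where $|\theta_y|\le1/2$. Then $p_t(\cE_y)=\theta_y/(2S)$. For $\theta=0$ the algorithm is $\varepsilon$-DP, because $1-e^{-\varepsilon}/2\le e^\varepsilon/2$. We write $q_0:=q(0)$ and $\kappa:=q_0/(1-q_0)\le e^{-\varepsilon}$.

\emph{Family II.} Let $\theta_y\le1$ and $g_y:=e^{-\varepsilon}(1-\theta_y)/S$. The output probabilities are proportional to the weights
\[
\begin{array}{c|ccc}
&(y,1)&(y,0)&\bot\\\hline
x&g_y+\varepsilon_0/S&g_y&1\\
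x'&g_y&g_y+\varepsilon_0/S&1
\end{array}
\]
Both rows have the same total weight $Z\le3+\frac2S\sum_y|\theta_y|$, and $p_t(\cE_y)=\varepsilon_0\theta_y/(SZ)$. By the symmetry of the table, the algorithm is $\varepsilon$-DP if all $\theta_y\le0$.

\medskip\noindent\textbf{The confidence term}\quad In Family I, compare $\theta=0$ with the sequence in which every unit has the value $\vartheta:=\frac13\min\{1,\sqrt{\lambda/(\nu T)}\}$. Runs on $x$ have the same law in both cases. For one run on $x'$, the Kullback--Leibler divergence is at most the $\chi^2$-divergence $\kappa\vartheta^2$. The total divergence is thus at most $\nu T\vartheta^2\le\lambda/9$.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Lemma~2.6]{Tsybakov}, and $\frac12e^{-\lambda/9}>2\alpha$. So the second sequence is missed with probability greater than $\alpha$. It has
\begin{equation}\label{eq:low1}
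V_K(T)=K\ell\vartheta/2\ge\tfrac1{12}\min\big\{T,\sqrt{\lambda T/\nu}\big\}.
\end{equation}
Let $C_0$ be a large absolute constant, chosen below. If $KS\le C_0\lambda$, then $B_K(1)\lesssim\sqrt{\lambda T/\nu}+\lambda/\nu$. As $\lambda/\nu\le\sqrt{\lambda T/\nu}$ unless both exceed $T$, the bound \eqref{eq:low1} then proves part i). For the rest of part i) we assume $KS>C_0\lambda$.

\medskip\noindent\textbf{Two priors with equal moments}

\begin{lemma}\label{lem:prior}
For every $d\ge1$ there are probability measures $\pi_0$ on $[-9d^2,0]$ and $\pi_1$ on $[-9d^2,0]\cup\{1\}$ with finite supports and equal moments up to order $d$. Both have mass at least $1/2$ at $0$ and first absolute moment at most $1/2$, and $\pi_1(\{1\})=1/6$.
\end{lemma}

\begin{proof}
Let $\chi_j:=\cos(j\pi/d)$ for $0\le j\le d$, and let $\chi_*:=\cosh(1/d)\ge1+1/(2d^2)$. Let $\beta_j$ be the value at $\chi_*$ of the $j$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^j=\Ch_d(\chi_j)$. Hence $\sum_j|\beta_j|=\Ch_d(\chi_*)=\cosh1<2$.

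The affine map that sends $\chi_*$ to $1$ and $\chi_0$ to $-1$ sends each $\chi_j$ to a point $s_j\in[-9d^2,-1]$. Interpolating the $(k-1)$th power of this map gives
\[
1=\sum_j\frac{\beta_j}{s_j}\,s_j^k,\qquad1\le k\le d .
\]
Let $\pi_0$ put mass $\frac16(\beta_j/s_j)_+$ at $s_j$. Let $\pi_1$ put mass $\frac16(-\beta_j/s_j)_+$ at $s_j$ and mass $\frac16$ at $1$. For each measure, both the mass assigned so far and the first absolute moment are at most $(1+\sum_j|\beta_j|)/6<1/2$. We put the remaining mass at $0$.
\end{proof}

Set
\[
d:=\lceil L\rceil,\qquad v:=\frac{36\nu\ell}S,\qquad\Theta:=\frac1{60}\max\Big\{\frac dv,\sqrt{\frac dv}\Big\},\qquad\theta_*:=\min\Big\{1,\frac\Theta{9d^2}\Big\}.
\]
Under prior $j\in\{0,1\}$, we use Family II and give the units independent values $\theta_*z$ with $z\sim\pi_j$. All values lie in $[-\Theta,\Theta]$ and are at most $1$. Under prior $0$, every algorithm is $\varepsilon$-DP.

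Let $\varphi_\vartheta$ be the mass function of $\Poi(v(1-\vartheta))$, and expand it as $\varphi_\vartheta=\sum_k\vartheta^kf_k$. The generating function of $f_k$ is $s\mapsto e^{v(s-1)}v^k(1-s)^k/k!$, so $\|f_k\|_1\le(2v)^k/k!$. Comparing coefficients in the identity $\sum\varphi_\vartheta\varphi_{\vartheta'}/\varphi_0=e^{v\vartheta\vartheta'}$ gives $\sum f_k^2/\varphi_0=v^k/k!$, so also $\|f_k\|_1\le\sqrt{v^k/k!}$.

The $k$th moments of $\theta_*z$ under the two priors agree for $k\le d$ and differ by at most $\Theta^k$ otherwise. Using $k!\ge(k/e)^k$, the total variation distance between the two mixtures of $\varphi_\vartheta$ is at most
\begin{equation}\label{eq:tv}
\frac12\sum_{k>d}\Big(\Theta\min\Big\{\frac{2ev}d,\sqrt{\frac{ev}d}\Big\}\Big)^k\le\frac12\sum_{k>d}10^{-k}\le\frac{e^{-L}}{10}.
\end{equation}

\noindent\textbf{Coupling the observations}\quad For each segment and each of $x,x'$, we generate the runs as follows. Draw a Poisson number of copies of every output, with mean $9n\ell$ times its weight. Put the copies in random order and continue the list with fresh independent runs. The result is an i.i.d.\ sequence with the correct law. The monitor receives the first $N$ entries, where $N$ is its sample size for the segment.

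The number $N_\bot\sim\Poi(9n\ell)$ of copies of $\bot$ does not depend on $\theta$. For both sampling schemes,
\[
\PP(N>N_\bot)\le\EE3^N\,\EE3^{-N_\bot}\le e^{2n\ell-6n\ell}\le(eT)^{-4}.
\]
If $N\le N_\bot$, no fresh runs are used. A unit enters the Poisson copies only through the four weights $g_y$ in the table. Their joint contribution can be generated from a single $\Poi(v(1-\theta_y))$ count, split uniformly at random into four parts.

We couple the two priors by coupling these $KS$ counts maximally and independently, and by sharing the randomness that does not depend on $\theta$. By \eqref{eq:tv} and $KSe^{-L}\le\lambda$, the monitor sees identical data with probability at least
\[
\big(1-e^{-L}/10\big)^{KS}\big(1-(eT)^{-4}\big)^{2K}\ge\exp\big(-\lambda/5-4e^{-4}\big)\ge e^{-\lambda/4}>3\alpha .
\]
An alarm has probability at most $\alpha$ under prior $0$. Hence the probability of no alarm under prior $1$ exceeds $2\alpha$.

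\medskip\noindent\textbf{Size of the violation}\quad Call a draw from prior $1$ \emph{good} if at least $KS/12$ units have $z=1$ and the average of $|z|$ over all units is at most $1$. By Hoeffding's inequality, a draw fails to be good with probability at most $e^{-KS/72}+e^{-KS/(162d^4)}$. Since $d\le2\log(e+KS/\lambda)$, this is at most $2e^{-\lambda}\le\alpha$ when $C_0$ is large enough. So some good sequence is missed with probability greater than $\alpha$.

For a good sequence, the average of $Z$ over the segments is at most $5$. At most $K/24$ segments have $Z>120$, and the other segments contain at least $KS/24$ units with $z=1$. Thus
\[
V_K(T)\ge\frac{KS}{24}\cdot\frac{\ell\,\varepsilon_0\theta_*}{120\,S}\gtrsim\varepsilon_0T\theta_*\gtrsim\varepsilon_0\min\Big\{T,\ \sqrt{\frac{KST}{\nu L^3}}+\frac{KS}{\nu L}\Big\},
\]
where we used $v\le36\nu T/(KS)$ and $d\le2L$. The larger of this bound and \eqref{eq:low1} proves part i).

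\medskip\noindent\textbf{Monotone monitors}\quad For part ii) we use Family I. Put
\[
s:=\sqrt{SL/(\nu\ell)}\le1,\qquad\vartheta:=s/(5L).
\]
Give each unit independently the value $\vartheta$ with probability $1/7$ and the value $-1/2$ otherwise. We pass from this prior to $\theta=0$ one unit at a time.

Fix a unit. Condition on the monitor's randomness and on all data except the bits $\sigma$ of the $N$ runs on $x'$ that belong to the unit. The alarm is then a decreasing event in these $N$ bits. Let $P_0,P_+,P_-$ be its probabilities when the unit has the value $0,\vartheta,-1/2$.

The Moore--Shannon inequality \cite[Section~2.5]{Grimmett} states that the probability $f(q)$ of an increasing event in i.i.d.\ Bernoulli$(q)$ bits satisfies $q(1-q)f'(q)\ge f(q)(1-f(q))$. In other words, the log-odds of the event grow at least as fast as the log-odds of $q$. The odds of $q(-1/2)$ are at least $3/2$ times those of $q_0$. Applied to the complement of the alarm, this gives
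\[
P_-\le\frac{P_0}{1+(1-P_0)/2}\le P_0-\tfrac13P_0(1-P_0).
\]
Let $\mathcal L$ be the likelihood ratio of the bits for the value $\vartheta$ against $0$, and let $e_N$ be the probability of $\mathcal L>2$ under $\vartheta$. Then $P_+\le\min(1,2P_0)+e_N\le P_0+2P_0(1-P_0)+e_N$. Hence
\[
\tfrac17P_++\tfrac67P_-\le P_0+e_N .
\]
By Markov's inequality for $\mathcal L^{5L}$, and $e^z\le1+z+z^2$ for $|z|\le1$,
\[
e_N\le2^{1-5L}\big(q_0e^{-s}+(1-q_0)e^{\kappa s}\big)^N\le2^{1-5L}(1+\kappa s^2)^N .
\]
The count $N$ is binomial or Poisson with mean at most $n\ell/S$. So $\EE e_N\le2^{1-5L}e^{L}\le2e^{-2L}$.

Summing over the units, the alarm probability under the prior is at most $\alpha+2KSe^{-2L}\le\alpha+2\lambda^2/(KS)\le0.07$. By Hoeffding's inequality, at least $KS/14$ units have the value $\vartheta$ with probability at least $1-e^{-KS/98}\ge0.99$. Some sequence with this property therefore has alarm probability at most $1/10$. It satisfies
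\[
V_K(T)\ge\frac{KS}{14}\cdot\frac{\ell\vartheta}{2S}=\frac K{140}\sqrt{\frac{\ell S}{\nu L}}\ge\frac1{200}\sqrt{\frac{KST}{\nu L}} .
\]
This completes the proof. \qed

\section{Proofs of Proposition \ref{prop:delay} and the corollaries}

\begin{proof}[Proof of Proposition \ref{prop:delay}]
The interval $J$ contains a block of scale $\ell>|J|/4$. Apply \eqref{eq:cs} to the tiles over this block whose cells lie in $\cE$. By \eqref{eq:means}, the $S$ tiles over the block satisfy
\[
\sum_iH_i^2\ge\nu\ell p^2/4>52\big(S\log(eT)+\lambda\big).
\]
Since $m/S\le T$, condition \eqref{eq:condscan} holds with $k=S$, and Lemma~\ref{lem:scan} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
For i), run Algorithm~\ref{alg} with $n/2$ in place of $n$; its analysis does not require an integer sample size. Stop without an alarm if a Poisson draw exceeds $n$. This cannot create an alarm. By the Chernoff bound it happens with probability at most $2Te^{-n(\log2-1/2)}\le2Te^{-n/6}$.

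For ii), at the times $\tau$ with $\lceil\log_2\tau\rceil=j$, evaluate \eqref{eq:scan} and \eqref{eq:poly} on all data so far, with horizon $2^j$ and level $\alpha/((j+1)(j+2))$. These levels sum to $\alpha$. The detection claim follows because Lemmas~\ref{lem:scan} and~\ref{lem:poly} show that a threshold is reached at time $\tau$ itself.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:static}]
Take $T=K=1$, so that $\omega=1$. For constant error probabilities we have $L\asymp\log S$, and the third term of $B_1(1)$ is at most a constant times the first. Thus $B_1(1)\lesssim\delta$ is equivalent to $n$ being at least of the stated order. Sufficiency follows from Corollary~\ref{cor:budget}\,i), with all outputs as cells, $\alpha=1/20$ and $\gamma=1/40$. Necessity follows from Theorem~\ref{thm:lower}\,i) with $\lfloor(S-1)/2\rfloor$ cells.
\end{proof}

\section{Proof of Proposition \ref{prop:level}}

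The event has probability $1/2$ on $x$ and probability $q:=1/(2e)$ on $x'$. We have $Z_t=\sqrt n\,g(\hat f_t,\hat f'_t)$, where
\[
g(a,b):=\frac{a-eb}{\sqrt{a(1-a)+e^2b(1-b)}} .
\]
Let $\tilde g$ be a smooth, compactly supported function that equals $g$ near $(1/2,q)$, and define $\tilde Z_t$ accordingly. By Hoeffding's inequality, and since $T$ is polynomial in $n$, we have $Z_t=\tilde Z_t$ for all $t\le T$ with probability tending to one.

The $\tilde Z_t$ are i.i.d., and their variance is bounded in $n$ because $\tilde g$ is Lipschitz. Put $\Sigma:=1/4+e^2q(1-q)$. At the point $(1/2,q)$ we have $g=0$, $\partial_a^2g=0$ and $\partial_b^2g=e^3(1-2q)\Sigma^{-3/2}$. The two frequencies are independent and unbiased, and their third absolute central moments are $O(n^{-3/2})$. Taylor's formula gives
\[
\EE\tilde Z_t=\frac{c_*}{\sqrt n}+O(1/n),\qquad c_*:=\frac{e^3(1-2q)\,q(1-q)}{2\Sigma^{3/2}}>0 .
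\]
By Chebyshev's inequality, $T^{-1/2}\sum_{t\le T}\tilde Z_t=(c_*+o(1))\sqrt{T/n}+O_P(1)$. This diverges for $\rho>1$. \qed

\end{document}
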